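# Simple Arms with the Same Gittins Index

Claude

*Autonomous unpublished manuscript*

An arm of a bandit is simple if its observations have one of two known distributions, here taken to be distinct and mutually absolutely continuous. We ask how far its Gittins index, as a function of the discount factor, determines the law of the log likelihood ratio. If this law lies on an arithmetic progression that omits zero, as it does for every Bernoulli arm, it is determined up to an exchange of the two distributions. Among arms for which this law is lattice or satisfies Cramér's condition, and whose Hellinger transform is meromorphic in the plane, the index determines the transform up to an explicit Möbius change of variable. Within that class a normal shift arm is determined, and all arms with the index of an exponential arm are found. One of them is Poisson.

## 1. INTRODUCTION

In a discounted bandit problem with independent arms, the choice of the next play depends on an arm only through its index (Gittins and Jones [4]). The index is seldom available in closed form. An exception, found by Keener [6], is the *simple* arm, whose observations have one of two known distributions $P$ and $Q$. These enter the index through a single function $L(\beta)$ of the discount factor, a discounted form of a constant of Lorden [9]. This note asks how much is lost in passing from $(P,Q)$ to $L$. Which simple arms have the same index for every discount factor?

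The main result, Theorem 3, concerns arms whose log likelihood ratio is lattice or satisfies Cramér's condition, and whose Hellinger transform is meromorphic. Two such arms can share an index only if their transforms, written in a suitable variable $u$, agree after a substitution $u\mapsto cu^{\pm1}$. Theorem 2 shows that a lattice arm whose lattice omits zero is determined among all simple arms, with no condition on the transform. Section 4 shows that the substitution does occur and that meromorphy cannot be dropped. Arms that are neither lattice nor Cramér are not classified.

The closest earlier work concerns Klebanov's problem of recovering a law from the absolute moments $E|S_n|$ of its partial sums. Braverman, Mallows and Shepp [2] showed that the normal law is determined among symmetric laws, and that certain Laplace, binomial and geometric laws share these moments. Il'inskii and Chistyakov [5] gave general conditions for uniqueness among symmetric laws. No symmetry is assumed here, and the argument of Section 3 is what replaces it. Kwaśnicki [7], following Chaumont and Doney [3], recovered a random walk from the joint law of its ladder time and ladder height. The index supplies much less, since it involves only ladder times.

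We use the following model. An unknown parameter $\theta$ equals 1 with probability $p$ and 0 otherwise. Given $\theta$, the observations are i.i.d., with law $P$ if $\theta=0$ and $Q$ if $\theta=1$, and each play earns $r_\theta$. Throughout, $P$ and $Q$ are distinct and mutually absolutely continuous. Let $Y=\log(dQ/dP)(X)$ be the log likelihood ratio of one observation, and let $S_n$ be that of $n$ observations. The least sum of the two error probabilities of a test based on $n$ observations is

$$e_n=E_P\min(1,e^{S_n})=1-\|P^n-Q^n\|_{\rm TV}.\tag{1}$$

In this notation Theorem 2 of [6] reads as follows.

**THEOREM 1 (Keener).** *If $r_0\ge r_1$, the index at discount factor $\beta$ is*

$$G(p)=\frac{r_1p(1-\beta)+r_0(1-p)L(\beta)}{p(1-\beta)+(1-p)L(\beta)},\qquad L(\beta)=\exp\Big(-\sum_{n\ge1}\frac{\beta^ne_n}{n}\Big).$$

Call two arms *twins* if their indices agree for all $\beta$, $p$ and $r_0\ge r_1$. By Theorem 1, this happens exactly when they have the same sequence $(e_n)$. We identify arms for which $Y$ has the same law under $P$. The *reversal* $(Q,P)$ is always a twin of $(P,Q)$, and an arm is *determined* if it has no twins except itself and its reversal.

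## 2. TESTING ERRORS FOR SIMPLE ARMS

The Hellinger transform of an arm is

$$\Lambda(s)=E_Pe^{sY},\qquad 0\le\operatorname{Re}s\le1.$$

It characterizes the arm, and reversal replaces $s$ by $1-s$. On $[0,1]$ it is strictly convex, with $\Lambda(0)=\Lambda(1)=1$ and a minimum $\rho<1$ at a point $s^*$. For $\rho<\lambda<1$, let $b(\lambda)<a(\lambda)$ be the two roots of $\Lambda(s)=\lambda$ in $(0,1)$.

Let $h$ be the largest positive number with $Y\in h\mathbf Z$ almost surely, and put $h=0$ if there is none. Define

$$U(s)=\frac{\sinh(hs/2)}{\sinh(h(1-s)/2)}\quad(h>0),\qquad U(s)=\frac{s}{1-s}\quad(h=0).$$

Thus $U(0)=0$, $U(1)=\infty$ and $U(1-s)=1/U(s)$. For $h>0$,

$$U(s)=e^{h/2}\,\frac{z-1}{e^h-z},\qquad z=e^{hs},\tag{2}$$

and $\Lambda$ is also a function of $z$. In both cases we may therefore define the *profile* $f$ of the arm by $f(U(s))=\Lambda(s)$. Put $K(s)=1/(s(1-s))$.

**LEMMA 1.** *For $0<s_0<1$,*

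$$e_n=\frac1{2\pi i}\int_{\operatorname{Re}s=s_0}\Lambda(s)^nK(s)\,ds=\frac1{2\pi i}\oint f(u)^n\,\frac{du}{u},$$

*where the last integral is taken once around the circle onto which $U$ maps the line.*

*Proof.* By residues, $\min(1,e^y)=(2\pi i)^{-1}\int e^{sy}K(s)\,ds$. The first formula follows from (1) and Fubini's theorem. If $h=0$, then $K=U'/U$. If $h>0$, the partial fraction expansion of coth gives

$$\sum_{k\in\mathbf Z}K(s+2\pi ik/h)=U'(s)/U(s),\tag{3}$$

and we fold the line onto one period of $\Lambda$. ∎

An arm is *lattice* if $Y$ is concentrated on a progression $y_0+d\mathbf Z$. We then take $d$ maximal and put $\tau=2\pi/d$ and $\omega=e^{i\tau y_0}$, so that $\Lambda(s+i\tau)=\omega\Lambda(s)$. Let $\mathcal G$ be the group generated by $\omega$. If $\mathcal G$ has finite order $m$, then $h=d/m$; otherwise $h=0$. The arm is *periodic* if $\omega\ne1$, that is, if the progression omits zero.

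An arm is *Cramér* if $\limsup_{|t|\to\infty}|E_Pe^{itY}|<1$. This holds whenever the law of $Y$ has an absolutely continuous component. For such an arm put $\mathcal G=\{1\}$. Call an arm *regular* if it is lattice or Cramér. For a regular arm and $\xi=\omega^k\in\mathcal G$, define

$$W_\xi(\lambda)=\frac{U(a(\lambda)+ik\tau)}{U(b(\lambda)+ik\tau)},\qquad\rho<\lambda<1,$$

with $k\tau$ read as zero in the Cramér case. This does not depend on the choice of $k$.

The next lemma rests on an expansion of the kind given by Bahadur and Ranga Rao [1].

**LEMMA 2.** *Regular twins have the same $\rho$, the same group $\mathcal G$, and the same functions $W_\xi$.*

*Proof.* Put $K_\xi(s)=(U'/U)(s+ik\tau)$ and $H_n=\sum_{\xi\in\mathcal G}\xi^nK_\xi$. The $K_\xi$ have no zeros in the strip $0<\operatorname{Re}s<1$, and $\sum|K_\xi|$ is bounded on its compact subsets.

Use Lemma 1 with $s_0=s^*$. For a Cramér arm the integrand is $\Lambda^nH_n$. For a lattice arm, $H_n(s)=\sum_{k\in\mathbf Z}\omega^{kn}K(s+ik\tau)$, by (3) when $h>0$. The integral then folds to that of $\Lambda^nH_n$ over $|\operatorname{Im}s|\le\tau/2$.

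In either case, $\sup|\Lambda|<\rho$ on the part of the path outside any neighborhood of $s^*$. For a lattice arm this follows from the maximality of $d$. For a Cramér arm it holds because Cramér's condition passes to the tilted law $\rho^{-1}e^{s^*Y}dP$. Indeed, the condition fails exactly when $e^{it_jY}/c_j\to1$ in probability for some $|t_j|\to\infty$ and $|c_j|=1$, and this property is shared by equivalent laws.

Near $s^*$ substitute $s=\chi(w)$, where $\chi$ is analytic, $\chi(0)=s^*$, $\chi'(0)>0$ and $\Lambda(\chi(w))=\rho e^{w^2/2}$. Moving the path to the imaginary $w$-axis gives, for some $\varepsilon,\eta>0$,

$$\rho^{-n}e_n=\frac1{2\pi}\int_{-\varepsilon}^{\varepsilon}e^{-nv^2/2}H_n(\chi(iv))\chi'(iv)\,dv+O(e^{-\eta n}).$$

Write $K_\xi(\chi(w))\chi'(w)=\sum_j\kappa_{\xi,j}w^j$. Then $\kappa_{\xi,0}\ne0$, and $\sum_\xi|\kappa_{\xi,j}|<\infty$ by Cauchy's formula. Taylor's theorem, applied uniformly in $n$, gives for every $J$

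$$\sqrt{2\pi n}\,\rho^{-n}e_n=\sum_{j<J}\frac{(-1)^j(2j-1)!!}{n^j}\sum_{\xi\in\mathcal G}\kappa_{\xi,2j}\,\xi^n+O(n^{-J}).\tag{4}$$

An absolutely convergent sum $\sum c_\xi\xi^n$ tends to zero only if every $c_\xi$ vanishes, since $c_\xi$ is the Cesàro mean of its product with $\xi^{-n}$. Hence $\rho=\limsup e_n^{1/n}$. By the same fact and induction on $j$, the sequence $(e_n)$ determines $\mathcal G$ and all the $\kappa_{\xi,2j}$. For $\lambda=\rho e^{w^2/2}$ with $w>0$ small,

$$W_\xi(\lambda)=\exp\int_{\chi(-w)}^{\chi(w)}K_\xi(s)\,ds=\exp\sum_{j\ge0}\frac{2\kappa_{\xi,2j}\,w^{2j+1}}{2j+1}.$$

Analytic continuation determines $W_\xi$ on all of $(\rho,1)$. ∎

When $\mathcal G$ is trivial, Lemma 2 gives one equation for the two unknown functions $a$ and $b$. A periodic arm supplies enough equations to solve for both.

**THEOREM 2.** *Every periodic arm is determined. In particular, every Bernoulli arm is determined.*

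*Proof.* We first show that a twin must be lattice. For a nonlattice walk with mean zero and variance $\sigma^2$, Stone's local limit theorem [13] gives $\sqrt n\Pr(S_n\in I)\to|I|/(\sigma\sqrt{2\pi})$ for each bounded interval $I$. It also gives a bound on $\sqrt n\Pr(S_n\in I)$ that is uniform over translates of $I$. Under the tilted law $Y$ has mean zero and finite variance, and

$$\rho^{-n}e_n=E\min(e^{-s^*S_n},e^{(1-s^*)S_n}).$$

So $\sqrt n\,\rho^{-n}e_n$ has a positive limit for every nonlattice arm. If such an arm were a twin of a periodic arm, the two would have the same $\rho$, and the leading term of (4) would converge. This is impossible because $\kappa_{\omega,0}\ne0$.

Lemma 2 therefore applies. Put

$$\delta=\frac{a-b}{2},\qquad\mu=\frac{a+b-1}{2},\qquad N_\xi=\frac{W_\xi+1}{W_\xi-1},$$

and note that $\delta\to1/2$ as $\lambda\uparrow1$.

Suppose $\mathcal G$ has finite order $m\ge2$. The product formula for sinh gives

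$$N_{\omega^k}=\frac{\cosh(h/2)\cosh(h\delta)-\cosh(h\mu+2\pi ik/m)}{\sinh(h/2)\sinh(h\delta)}.$$

The average over $\mathcal G$ is $\coth(h/2)\coth(h\delta)$. Its limit $\coth^2(h/2)$ at $\lambda=1$ determines $h$. The average then determines $\delta$, and $N_1$ determines $\mu^2$.

Suppose $\mathcal G$ is infinite. Its generators are $\omega$ and $1/\omega$, and

$$N_{\omega^k}=\frac{1/4+\delta^2-(\mu+ik\tau)^2}{\delta},\qquad N_\omega+N_{1/\omega}-2N_1=\frac{2\tau^2}{\delta}.$$

In the same way we recover $\tau$, then $\delta$, then $\mu^2$.

Since $\mu$ is real analytic, it is determined up to one sign on the whole interval. A twin with the same sign has the same $a(\lambda)$, and hence the same $\Lambda$. The opposite sign replaces $a$ by $1-b$ and gives the reversal.

For a Bernoulli arm, $Y$ takes one negative and one positive value. These are consecutive terms of a progression that omits zero. ∎

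## 3. MONODROMY FOR SIMPLE ARMS

Call an arm *meromorphic* if $\Lambda$ extends to a meromorphic function on $\mathbf C$. Its profile is then meromorphic on $D=U(\mathbf C)$. This is the Riemann sphere without $-1$ if $h=0$, and without the two points $-e^{\pm h/2}$ if $h>0$. The map $U:\mathbf C\to D$ is a covering.

Fix two meromorphic arms, distinguished by subscripts 1 and 2. We will continue the identity given by Lemma 2 around closed paths, as is done for polynomials in the moment problem (see Pakovich and Muzychuk [11]). Here the singular values may be dense, so the paths need some care. We use Gross's star theorem [10, Chap. XI]: *a holomorphic local inverse of a function meromorphic in $\mathbf C$ continues holomorphically along the whole of almost every ray from its center.*

Call a segment $[\lambda,\lambda']$ *admissible* if neither end is a critical value of $\Lambda_1$ or $\Lambda_2$, and every local inverse of either function at either end continues along it. Almost every pair $(\lambda,\lambda')$ is admissible. To see this, consider the pairs $(s,\lambda')$, with $s$ neither a pole nor a critical point, for which the inverse through $s$ does not continue along $[\Lambda_i(s),\lambda']$. They form a relatively closed set, which is null by the theorems of Gross and Fubini. Its image under $(s,\lambda')\mapsto(\Lambda_i(s),\lambda')$ is also null, and there are only countably many critical values.

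Call $\lambda$ *typical* if $[\lambda,\lambda']$ is admissible for almost every $\lambda'$. Almost every point is typical. Any path between typical points can be uniformly approximated by polygons with the same ends and admissible sides.

Fix a typical $\lambda_0$ and let $\Phi_i=f_i^{-1}(\lambda_0)\subset D_i$. We identify each point of $\Phi_i$ with the local inverse of $f_i$ through it. Continuation around closed polygons from $\lambda_0$ with admissible sides defines a group $\Gamma$, acting simultaneously on $\Phi_1$ and $\Phi_2$.

**LEMMA 3.** *Let $i,j\in\{1,2\}$. If $x\in\Phi_i$ and $y\in\Phi_j$ have the same stabilizer in $\Gamma$, there is a Möbius map $M$ with $M(x(\lambda))=y(\lambda)$ near $\lambda_0$. Consequently $f_j\circ M=f_i$.*

*Proof.* Consider the analytic curve $\{(u,v)\in D_i\times D_j:f_i(u)=f_j(v)\}$. Let $X$ be the normalization of its irreducible component containing the germ $(x,y)$. This is a connected Riemann surface.

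Suppose the projection $X\to D_i$ is not injective. Since it is open, there are two points of $X$ with the same $u$ and with $f_i(u)$ typical. The curve is smooth there, so these points are $(u,v)$ and $(u,v')$ with $v\ne v'$. Join $(x,y)$ to each by a path in $X$ avoiding the discrete set where a coordinate is a pole or critical point of its profile. Project the paths to the $\lambda$-plane, and replace them by polygons with admissible sides, close enough to give the same continuations of $x$ and $y$. The first polygon followed by the reverse of the second fixes $x$ and moves $y$, a contradiction. The other projection is injective for the same reason.

The component is thus the graph of an injective meromorphic function $\gamma$ on a domain $\Omega\subset D_i$. This graph is closed in $D_i\times D_j$. So at a boundary point of $\Omega$ in $D_i$, all limit values of $\gamma$ lie in the finite complement of $D_j$. Choose a nonconstant rational function $\phi$ vanishing on that complement, and extend $\phi\circ\gamma$ by zero to $D_i$.

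Radó's theorem [12, Chap. 12] states that a continuous function which is holomorphic off its zero set is holomorphic. The extension is therefore meromorphic, and $D_i\setminus\Omega$ is discrete in $D_i$. An injective function has no isolated essential singularity. Hence $\gamma$ extends injectively to $D_i$ and then to the sphere, and so is a Möbius map. ∎

**THEOREM 3.** *If two regular meromorphic arms are twins, there is a constant $c>0$ such that*

$$f_2(u)\equiv f_1(cu)\qquad\text{or}\qquad f_2(u)\equiv f_1(c/u).$$

*Proof.* Put $A_i=U_i\circ a_i$, $B_i=U_i\circ b_i$ and $u_i^*=U_i(s_i^*)$. By Lemma 2,

$$A_1/B_1=A_2/B_2.\tag{5}$$

Each $\Lambda_i$ is analytic at 0 and 1, with nonzero derivative by strict convexity. So $A_i$ and $B_i$ extend to a disk about $\lambda=1$, at whose center $A_i$ has a simple pole and $B_i$ a simple zero.

Choose $C$ so that each $f_i$ is injective on $|u|<1/C$ and on $|u|>C$. For $\lambda_0$ near 1, every point of $\Phi_i$ other than $A_i$ and $B_i$ then has modulus in $[1/C,C]$. Introduce orthonormal vectors $[x]$, $x\in\Phi_i$, and put $v_i=[A_i]-[B_i]$. As $\lambda_0\to1$,

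$$\log|x|=\langle[x],v_i\rangle\log\frac1{|\lambda_0-1|}+O(1),$$

uniformly in $x\in\Phi_i$. Continuing (5) gives $\sigma A_1/\sigma B_1=\sigma A_2/\sigma B_2$ for every $\sigma\in\Gamma$. Take logarithms of moduli. The inner products are integers, so for a typical $\lambda_0$ close enough to 1,

$$\langle\sigma v_1,v_1\rangle=\langle\sigma v_2,v_2\rangle\qquad\text{for all }\sigma\in\Gamma.$$

Fix such a $\lambda_0$. The orbits of $v_1$ and $v_2$ have the same Gram matrix. Hence $T(\sigma v_1)=\sigma v_2$ defines a linear isometry between their spans, and $T$ commutes with $\Gamma$.

Form the graph on $\Phi_i$ with edges $\{\sigma A_i,\sigma B_i\}$, and let $\mathcal C_i$ be the component containing $A_i$ and $B_i$. Two edges meet exactly when their vectors are not orthogonal, so $T$ matches the edges of $\mathcal C_1$ with those of $\mathcal C_2$. The integer span of these edge vectors consists of the finitely supported integer vectors on $\mathcal C_i$ with sum zero. Its elements of squared length 2 are the *differences* $[x]-[y]$ of distinct points of $\mathcal C_i$. Thus $T$ is a bijection between the two sets of differences, and either both components have two points or both have more.

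We will use one observation in both cases. Suppose Lemma 3 gives a map $M$ carrying $A_i$ to one of $A_j,B_j$. This relation continues to $(\rho,1)$, and letting $\lambda\downarrow\rho$ gives $M(u_i^*)=u_j^*$. Near these points the profiles are two-to-one, so $M$ carries $B_i$ to the other of $A_j,B_j$. Letting $\lambda\uparrow1$ shows that

$$M(u)=\frac{u_j^*}{u_i^*}\,u\ \text{ if }M\circ A_i=A_j,\qquad M(u)=\frac{u_i^*u_j^*}{u}\ \text{ if }M\circ A_i=B_j.\tag{6}$$

Suppose first that the components have two points. An element of $\Gamma$ fixing a point preserves its component, so $A_i$ and $B_i$ have the same stabilizer. Lemma 3 and (6) give $B_i=(u_i^*)^2/A_i$. Now (5) gives $A_1/u_1^*=A_2/u_2^*$ on $(\rho,1)$, and hence $f_2(u)=f_1(u_1^*u/u_2^*)$.

Suppose next that the components have more than two points. We recover vertices from edges, as in Whitney's theorem on line graphs [14]. Call a maximal set of differences with pairwise inner products 1 a *star*. Two differences have inner product 1 exactly when they are distinct and share their positive or their negative term. If a star contains $[x]-[y]$ and $[x]-[y']$ with $y\ne y'$, every other member must have positive term $[x]$. The same holds with signs reversed. The stars are therefore the sets

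$$\pm\{[x]-[y]:y\in\mathcal C_i,\ y\ne x\}.$$

Each has a unique center $x$, and its stabilizer in $\Gamma$ is that of $x$.

The star centered at $A_1$ and containing $v_1$ is carried by $T$ to a star containing $v_2$. The center of the latter is $A_2$ or $B_2$. Since $T$ commutes with $\Gamma$, this center has the same stabilizer as $A_1$. Lemma 3 and (6) complete the proof. ∎

Up to reversal, the regular meromorphic twins of such an arm thus depend on at most two numbers, $c$ and $h_2$. Singularities often fix both. Call an arm *entire* if $E_Pe^{sY}<\infty$ for all real $s$, as it is when $Y$ is bounded.

**COROLLARY 1.** *Suppose two regular arms are twins and the first is entire. Then the second is the first or its reversal in each of the following cases:*

*(i) the second is entire;*

*(ii) $h_1=0$ and the second is meromorphic;*

*(iii) $h_1=0$ and, for the second, the set $\{s\in\mathbf R:E_Pe^{sY}<\infty\}$ is open.*

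*Proof.* Count the poles and essential singularities of a meromorphic profile on the sphere. If $h>0$, the Laurent series $E_Pz^{Y/h}$ has powers of both signs, so there are at least two. For an entire arm they are exactly $-e^{\pm h/2}$. If $h=0$ and the arm is entire, the only one is $-1$. It is essential, because $\Lambda$ is nonconstant and bounded on the imaginary axis.

The substitution of Theorem 3 matches these singularities and preserves their type. In cases (i) and (ii) this forces $h_1=h_2$ and $c=1$, so $\Lambda_2(s)$ is $\Lambda_1(s)$ or $\Lambda_1(1-s)$.

In case (iii), let the set be $(s_-,s_+)$. Then $\Lambda_2\to\infty$ at both ends, so (5) continues to all $\lambda>\rho$. Letting $\lambda\to\infty$ gives $U_2(s_+)/U_2(s_-)=1$. But $|U_2(s_+)|\ge e^{h_2/2}$ and $|U_2(s_-)|\le e^{-h_2/2}$, strictly so at a finite endpoint. Hence the second arm is entire, and (i) applies. ∎

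## 4. SPECIAL CASES

*Normal arms.* If $P$ and $Q$ are normal with a common variance, the arm is entire and $h=0$. It has no other twin in any class of Corollary 1. The same holds, up to reversal, whenever $Y$ is bounded and has a density.

*Exponential arms.* Let $P$ and $Q$ be exponential with rates 1 and $R>1$, so that $\Lambda_1(s)=R^s/(1+(R-1)s)$. For $h>0$ put

$$F_h(z)=\Lambda_1\Big(\frac{z-1}{e^h-1}\Big)=e^{\alpha(z-1)}\,\frac{1-q}{z-q},\qquad\alpha=\frac{\log R}{e^h-1},\quad 1-q=\frac{e^h-1}{R-1}.$$

For $0<h\le\log R$, this is the generating function of $Z-Z'$, where $Z$ is Poisson with mean $\alpha$ and $Z'$ is independent with $\Pr(Z'=k)=(1-q)q^{k-1}$, $k\ge1$. Since $F_h(e^h)=1$, there is an arm with $Y=h(Z-Z')$ under $P$.

This arm is a twin of the exponential arm. Indeed, the substitution $s=(z-1)/(e^h-1)$ turns its integral in Lemma 1 into the sum of the residues of $\Lambda_1^nK$ at $0$ and $-1/(R-1)$. Closing the line to the left gives the same sum for the exponential arm.

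Up to reversal, *these arms and the exponential arm itself are all of its regular meromorphic twins.* By Theorem 3 we may suppose $f_2(u)=f_1(cu)$. The only singularities of $f_2$ are then an essential one at $-1/c$ and a pole at $-1/(cR)$. If $h_2=0$, this forces $c=1$. If $h_2=h>0$, the essential singularity lies at $z=0$ or $z=\infty$ in the variable of (2). In the first case the pole lies in $0<z<1$, leaving no singularity in $|z|\ge1$, although $P(Y>0)>0$. In the second case $E_Pz^{Y/h}=F_h(z)$. Pringsheim's theorem, applied to the negative powers, gives $q\ge0$, that is, $h\le\log R$.

Along this family the Kullback–Leibler number $-\Lambda'(0)$ is that of the exponential arm multiplied by $h/(e^h-1)$. The Kullback–Leibler numbers of twins can therefore differ by an arbitrarily large factor.

*Poisson arms.* At $h=\log R$ the twin above is Poisson with means $\alpha$ and $R\alpha$, where $R\alpha-\alpha=\log R$. This case also follows from the familiar duality between Poisson counts and gamma waiting times. Taking $m$ observations per play makes a gamma arm of shape $m$ a twin of the Poisson arm with means $m\alpha$ and $mR\alpha$. Up to reversal, every Poisson arm not of this form is periodic. By Theorem 2, *the Poisson arm with means $\alpha_0,\alpha_1$ is determined if and only if*

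$$\frac{\alpha_1-\alpha_0}{\log\alpha_1-\log\alpha_0}$$

*is not an integer.*

*Two tosses per play.* A Bernoulli arm is determined, but a binomial arm can have families of twins of every finite dimension. The first step below is analogous to the examples of [2]. The second resembles the shearing of a potential well, which preserves its periods [8, §12].

For $t>1$ let $V_t(x)=(tx-1)/(t-x)$. Suppose $F(x)=\sum_{k\in\mathbf Z}c_kx^k$ has nonnegative coefficients, $c_1>0$, and $F(t)=F(1/t)=1$. The weights $c_kt^{-k}$ and $c_kt^k$ define an arm with $h=2\log t$, and Lemma 1 gives

$$e_n=\frac1{2\pi i}\oint_{|x|=1}F^n\,\frac{dV_t}{V_t}.\tag{7}$$

Two tosses of a coin with success probability $p<1/2$ or $1-p$ correspond to $F(x)=p(1-p)(2+x+1/x)$ and the parameter $r=(1-p)/p$. Now $V_2$ preserves the unit circle and its orientation, and $V_r\circ V_2=V_t$ with $t=(2r+1)/(r+2)<2$. So $F_0=F\circ V_2$, with this $t$, defines a twin. Its coefficients are $c_0=p(1-p)$ and $c_k=\tfrac32p(1-p)2^{-|k|}$ for $k\ne0$.

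Let $g$ be any real polynomial in $x+1/x$ that is sufficiently small on $1/5\le|x|\le5$. The map $\gamma=V_t^{-1}\circ(e^gV_t)$ is close to the identity there and fixes $t$ and $1/t$. Hence $F_g=F_0\circ\gamma^{-1}$ is meromorphic on $1/4\le|x|\le4$, with two simple real poles $\gamma(2^{\pm1})$. Moving the coefficient integral to $|x|=3$ shows that its coefficient of $x^k$, $k\ge1$, is

$$\big(\tfrac32p(1-p)+o(1)\big)\gamma(2)^{-k}+o(1)\,3^{-k},$$

uniformly in $k$ as $g\to0$. This is positive for small $g$. The same argument with $|x|=1/3$ treats $k\le-1$, and the constant term is positive by continuity.

So $F_g$ defines a lattice arm. Changing variables in (7), its errors are

$$\frac1{2\pi i}\oint_{|x|=1}F_0^n\Big(\frac{dV_t}{V_t}+dg\Big).$$

The term in $dg$ vanishes, because $x\mapsto1/x$ preserves $F_0$ and $g$ and reverses the circle. Each $F_g$ is thus a twin of the binomial arm. Since $F_0$ takes equal values only at $x$ and $1/x$, distinct small $g$ give distinct arms.

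The profiles satisfy $f_g(e^gV_t)=f_0(V_t)$, where the binomial profile $f_0$ takes equal values only at $u$ and $1/u$. If the conclusion of Theorem 3 held for this pair, $e^g$ would be constant or a constant multiple of $V_t^{-2}$. The latter is impossible because $V_t(1/t)=0$. Any small nonconstant $g$ therefore shows that Theorem 3 fails if only one of the two arms is assumed meromorphic.

Two cases are not settled here. One is that of nonlattice arms which fail Cramér's condition, including nonlattice arms with finitely many outcomes. The other is whether a normal arm has a twin outside the classes of Corollary 1.

## REFERENCES

1. R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, *Ann. Math. Statist.* **31** (1960), 1015–1027.
2. M. Sh. Braverman, C. L. Mallows, and L. A. Shepp, Characterization of probability law by absolute moments of its partial sums, *Teor. Veroyatnost. i Primenen.* **40** (1995), 270–285.
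3. L. Chaumont and R. Doney, On distributions determined by their upward, space-time Wiener–Hopf factor, *J. Theoret. Probab.* **33** (2020), 1011–1033.
4. J. C. Gittins and D. M. Jones, A dynamic allocation index for the sequential design of experiments, *in* "Progress in Statistics" (J. Gani, Ed.), pp. 241–266, North-Holland, Amsterdam, 1974.
5. A. I. Il'inskii and G. P. Chistyakov, On the problem of characterizing probability distributions by absolute moments of partial sums, *Theory Probab. Appl.* **42** (1998), 426–432.
6. R. Keener, Multi-armed bandits with simple arms, *Adv. in Appl. Math.* **7** (1986), 199–204.
7. M. Kwaśnicki, Random walks are determined by their trace on the positive half-line, *Ann. H. Lebesgue* **3** (2020), 1389–1397.
8. L. D. Landau and E. M. Lifshitz, "Mechanics," 3rd ed., Pergamon, Oxford, 1976.
9. G. Lorden, Nearly optimal sequential tests for finitely many parameter values, *Ann. Statist.* **5** (1977), 1–21.
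10. R. Nevanlinna, "Analytic Functions," Springer, Berlin, 1970.
11. F. Pakovich and M. Muzychuk, Solution of the polynomial moment problem, *Proc. London Math. Soc.* **99** (2009), 633–657.
12. W. Rudin, "Real and Complex Analysis," 3rd ed., McGraw-Hill, New York, 1987.
13. C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, *Ann. Math. Statist.* **36** (1965), 546–551.
14. H. Whitney, Congruent graphs and the connectivity of graphs, *Amer. J. Math.* **54** (1932), 150–168.
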